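# What Is It Worth to Know the Attacker's Costs? Exact Limits of Hedging Against the Trust Trap

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph detector tuned to one attack budget can fall far below a graph-free detector at another. We ask how close a single detector can come, at all budgets at once, to the best detector for each. Let $L_0$ be the graph-free error (one minus AUC), and suppose the attacker's relative prices are one of $K$ known vectors. Our first main result characterizes the distribution-free guarantees. For nondecreasing $\psi<1/2$, one detector can be guaranteed error $\psi(\varepsilon)$ wherever a fully informed defender has error $\varepsilon$ if and only if

$$K\int_0^{L_0/K}\frac{d\varepsilon}{\psi(\varepsilon)}\le1 .$$

Our second gives the minimax regret for known prices and an unknown budget, for every $L_0$, against individuals and gangs alike. It equals $L_0/(e-1)$ when the graph-free AUC is at least $0.684$, and its largest value is $0.2538\ldots$. We also find the exact trade-off between clean gain and the depth of the trust trap, and give an explicit rank-sum detector that hedges among arbitrary trained models. When prices are only known to lie in a box, abstention is minimax optimal against individuals but never against a gang.

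## 1 Introduction

Fraud detectors gain accuracy from relations between accounts, and fraudsters can pay to edit those relations. Dongmo and Fokam Ninyim (2026) give each relation and action a price and identify a *trust trap*: a detector that beats its graph-free counterpart on clean data loses to it under attack. Their defenses take the prices and the budget as inputs. When these are uncertain, they plan for the cheapest costs considered possible. In their experiments that plan gives up the graph, so they recommend abstention. They call the advantage that a fully informed defender keeps the value of cost information.

How large can this value be? Their maximin criterion does not say, because it evaluates a detector only against the strongest attacker. Randomizing between a graph detector and a graph-free one is a poor compromise, since the graph detector's failures can be catastrophic. But a detector need not commit to one plan. We ask: *what can one detector guarantee, at all costs simultaneously, relative to a defender who is told the costs?*

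**Contributions.** Both main results range over all detectors and all finite data distributions.

**(i) An integral decides which guarantees are attainable** (Theorem 1). The condition is exact, with no lost constant. With known prices, if the graph can reduce the error by a factor of at most $D$, abstention can lose a factor $D$, while one hedged detector loses at most $1+\ln D$. With $K$ candidate price vectors, this advantage disappears exactly at $K=D$ (Corollary 1). Boxes of prices separate individuals from gangs (Corollary 2).

**(ii) The value of knowing the budget** is an explicit function of the graph-free AUC over its whole range (Theorem 2).

**Tools.** The upper bounds rest on a way of dividing the benign population among cost scenarios (Lemma 1). For gangs, this needs a rearrangement of their spending (Lemma 3).

*Supporting results:* the clean gain obtainable at a given trap depth (Proposition 1), the role of randomization (Proposition 2), and a rule for combining trained detectors (Theorem 3).

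**What the results say about abstention.** A defender who must never fall below the graph-free detector cannot be promised any gain. A defender who accepts a loss of $\delta$ can keep a fraction $\delta/(a+\delta)$ of the clean gain, where $a$ is the clean error, with no cost information at all.

## 2 Problem Setup

We use the population form of the target-side model of Dongmo and Fokam Ninyim (2026): each fraudulent node edits its own ties, and benign scores do not move.

An *instance* has a finite set of *views*. A view is everything a detector observes about a node, including its own features and its neighborhoods in $R$ relations. Benign views have law $P$. A fraudulent node has a type $\omega$, drawn from a finite distribution, and each type has finitely many actions. An action has an edit vector $\theta\in\mathbb Z_{\ge0}^{2R}$, counting injections and deletions, and produces a view with the node's own features unchanged. Exactly one action has $\theta=0$, and it produces the clean view. No bound below depends on the size of the instance.

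A *scenario* $\sigma=(B,c)$ consists of a budget $B\ge0$ and prices $c\in\mathbb R_{>0}^{2R}$. A *policy* chooses an action for each type, possibly at random. It is affordable under *per-node budgets* if $c^\top\theta\le B$ always, and under a *gang budget* if $\mathbb E\,c^\top\theta\le B$. Having fixed one of these rules, let $\mathcal A_\sigma$ be the polytope of laws of fraudulent views produced by affordable policies. Under per-node budgets, a scenario $\tau$ *covers* $\sigma$ if every action affordable in $\sigma$ is affordable in $\tau$.

Let $H(t)$ equal $1$, $\frac12$, $0$ for $t>0$, $t=0$, $t<0$. For a score $s$ and finite measures $\mu,\nu$ on views, put

$$\operatorname{err}(s;\mu,\nu)=\sum_{z,z'}\mu(z)\nu(z')\,H\big(s(z)-s(z')\big).$$

For probability laws this is one minus the AUC. A *detector* $f$ is a distribution over scores, and $\operatorname{err}(f;\mu,\nu)$ is the expected error. The attacker knows $f$ but not the draw; Proposition 2 treats public draws and deterministic scores. The worst-case error of $f$ and the error of a fully informed defender are

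$$L_\sigma(f)=\max_{\nu\in\mathcal A_\sigma}\operatorname{err}(f;P,\nu),\qquad L^\star_\sigma=\min_fL_\sigma(f).$$

The *graph-free error* is the least error of a score that reads only the node's own features. Throughout, $L_0\in(0,\frac12]$ is an upper bound on it, so $L^\star_\sigma\le L_0$.

**Definition 1 (Attainable guarantee).** A *guarantee* is a nondecreasing function $\psi:[0,L_0]\to(0,\infty)$. It is *attainable* on a set $\mathcal C$ of price vectors if every instance with graph-free error at most $L_0$ has a detector $f$ such that

$$L_{(B,c)}(f)\le\psi\big(L^\star_{(B,c)}\big)\qquad\text{for all }B\ge0\text{ and }c\in\mathcal C .$$

Abstention attains the constant guarantee $L_0$. We say that *regret $r$* is attainable if $\psi(\varepsilon)=\varepsilon+r$ is.

## 3 Theory

**Scope of the statements.** Positive statements hold on every instance, with a detector that may depend on the instance but not on the scenario. Negative statements give an instance on which every detector fails. Proofs are in Appendix A.

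### 3.1 Dividing the benign population

By the minimax theorem, it suffices to study an attacker whose scenario is random. We divide the benign mass at each view among the scenarios, in proportion to the fraudulent mass each sends there. The number $\ell_j$ below is the least possible error of scenario $j$'s attack against its own share.

**Lemma 1 (Decomposition).** Let $\sigma_j=(B_j,c_j)$, $j\le n$, be distinct scenarios with weights $\alpha_j>0$ summing to one, and let $V=\min_f\sum_j\alpha_jL_{\sigma_j}(f)$. Under either budget rule there are step functions $G_j:(0,\infty)\to[0,1]$ such that, with $\bar G=\sum_j\alpha_jG_j$ and $\ell_j=\frac{\alpha_j}2\int G_j^2$:

(a) $V=\frac12\int\bar G^2$ and $\int\bar G\le1$.

(b) $\sum_j\ell_j\le L_0$.

(c) For every $k$, $\ \sum_{j:\,c_j=c_k,\ B_j\le B_k}\ell_j\le L^\star_{\sigma_k}$.

(d) Under per-node budgets, $\sum_{j:\,\tau\text{ covers }\sigma_j}\ell_j\le L^\star_\tau$ for every scenario $\tau$.

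The main point is that (c) and (d) bound the *sum* of the errors of weaker attackers. An individual who minimizes its score does the greatest possible damage against every part of the benign population at once. A gang has no such universally best policy, so its case needs a further argument.

Cauchy–Schwarz, applied pointwise to $\bar G$, gives for any positive numbers $\psi_j$

$$V\le\Big(\sum_j\alpha_j\psi_j\Big)\Big(\sum_j\frac{\ell_j}{\psi_j}\Big).\tag{1}$$

### 3.2 Which guarantees are attainable

For real $K\ge1$, write

$$I_K(\psi)=K\int_0^{L_0/K}\frac{d\varepsilon}{\psi(\varepsilon)} .$$

**Theorem 1 (The hedging law).** Let $\mathcal C$ consist of $K$ price vectors, no two proportional.

(a) If $I_K(\psi)\le1$, then $\psi$ is attainable on $\mathcal C$, under per-node budgets and under a gang budget.

(b) If $I_K(\psi)>1$ and $\psi(L_0/K)<\frac12$, then $\psi$ is not attainable on $\mathcal C$ under per-node budgets. Under a gang budget, the same holds for every $\mathcal C$ when $K=1$, and for some $\mathcal C$ (depending on $\psi$) when $K\ge2$.

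The side condition in (b) says that the guarantee beats random guessing. Abstention has $I_K=1$, so it is one point on a frontier of optimal guarantees. For $K=1$, the hard instances need only one relation and one scalar feature.

**Corollary 1 (Regret and ratio).** Let $\mathcal C$ be as in Theorem 1.

(a) Regret

$$r_K=\frac{L_0}{K(e^{1/K}-1)}$$

is attainable. Under per-node budgets no smaller regret is, provided $L_0\le\frac{e-1}{2e}$.

(b) For $0<a\le L_0$, the guarantee $C\max(\varepsilon,a)$ is attainable with

$$C=\begin{cases}K\left(1+\ln\dfrac{L_0}{Ka}\right),&K\le L_0/a,\\[2mm] L_0/a,&K\ge L_0/a.\end{cases}$$

Under per-node budgets no smaller $C$ works, provided $C\max(a,L_0/K)\le\frac12$.

If $a$ is the best clean error, then $L^\star_\sigma\ge a$ for every $\sigma$, and (b) bounds the ratio to the informed defender. Abstention has ratio at most $L_0/a$. In (a), $r_K/L_0$ is about $0.582$, $0.771$, and $0.951$ for $K=1,2,10$.

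**Corollary 2 (Boxes of prices).**

(a) Under per-node budgets, if $\mathcal C$ contains infinitely many pairwise non-proportional vectors, then every attainable guarantee has $\psi(\varepsilon)\ge L_0$ for all $\varepsilon>0$.

(b) Under a gang budget, if $\underline c\le c\le\rho\,\underline c$ for all $c\in\mathcal C$, then every $\psi$ with $I_\rho(\psi)\le1$ is attainable. In particular, regret $r_\rho<L_0$ is attainable.

Against individuals, an arbitrarily narrow box of prices leaves no distribution-free guarantee better than abstention. Against a gang, every bounded box admits a smaller regret, however many relations there are.

### 3.3 The value of knowing the budget

For known prices we can remove the restriction on $L_0$ in Corollary 1(a). For $\kappa\in[0,1]$, let $\xi(\kappa)\ge0$ solve $2\xi(1+\xi)=(1-\kappa)^2$.

**Theorem 2 (Value of the budget).** For any single price vector, under either budget rule, the least attainable regret is

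$$\varrho(L_0)=\min_{0\le\kappa\le1}\ \frac{\kappa L_0+\xi(\kappa)}{e^{\kappa+\xi(\kappa)}-\kappa}.$$

It equals $L_0/(e-1)$ for $L_0\le\frac{e-1}{2e}=0.316\ldots$. For $L_0\ge0.479$ it takes its largest value,

$$\frac{\sqrt3-1}{2}\;e^{-(\sqrt3-1)/2}=0.2538\ldots .$$

This depends on the detector being judged as a ranking. To see why, score a classifier by the sum of its two error rates. Let fraudulent nodes have feature $1$ and degree $0$. Let a fraction $\varepsilon$ of benign nodes have feature $1$ and degree $1$, and the rest feature $0$. The graph-free error is $\varepsilon$ and the best clean error is $0$. A classifier that flags the view (feature $1$, degree $1$) with probability $q$ has regret at least $\varepsilon q$ without an attack. If one injection is affordable, its regret is at least $(1-\varepsilon)(1-q)$. The larger of these is at least $\varepsilon(1-\varepsilon)$, so for small $\varepsilon$ no classifier improves appreciably on abstention.

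### 3.4 The depth of the trust trap

**Proposition 1 (Gain against depth).** Suppose the best clean error is at most $a\in(0,L_0)$, and let $\delta\ge0$. Some detector has error at most $L_0+\delta$ under every policy, whatever its cost, and clean error at most

$$L_0-\frac{\delta}{a+\delta}\,(L_0-a).$$

If $L_0+\delta\le\frac12$, there is a one-relation instance, with best clean error $a$ and graph-free error $L_0$, on which no detector with the first property has smaller clean error.

Thus half of the clean gain can always be kept with a trap no deeper than $a$.

### 3.5 Randomization

**Proposition 2 (Deterministic scores and public draws).** Let $f$ be a detector.

(a) Under either budget rule, some deterministic score $s$ has $L_\sigma(s)\le2L_\sigma(f)$ for all $\sigma$.

(b) Under per-node budgets, some detector $f'$ has $\mathbb E_{s\sim f'}L_\sigma(s)\le L_\sigma(f)$ for all $\sigma$.

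By (b), the per-node results keep their exact constants against a white-box attacker who sees the drawn score.

## 4 Hedging Across Trained Detectors

In practice a defender has a few trained models rather than the optimal detector for each scenario. Under per-node budgets, they can be combined in three steps.

**(1) Plans.** Take scores $s_1,\dots,s_J$ planned for scenarios $\tau_1,\dots,\tau_J$. Let $\underline s_i(\omega)$ be a lower bound on the values of $s_i$ that type $\omega$ can reach in $\tau_i$. The exact attack and the certificates of Dongmo and Fokam Ninyim (2026) supply such bounds. The certified error of plan $i$ is $\lambda_i=\mathbb E\,H(s_i(Z)-\underline s_i(\omega))$, where $Z\sim P$ is independent of $\omega$.

**(2) Weights.** Choose a probability vector $y$. Put $\bar\lambda=\sum_iy_i\lambda_i$, and let $\gamma(\sigma)$ be the total weight of the plans that cover $\sigma$.

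**(3) Rank sum.** From $n$ independent fraudulent validation nodes $\omega_1,\dots,\omega_n$, form

$$\hat s(z)=\sum_{i=1}^Jy_i\sum_{k=1}^nH\big(s_i(z)-\underline s_i(\omega_k)\big).$$

Each model votes with the number of attacked fraudulent nodes that $z$ outranks.

**Theorem 3 (Error over coverage).** Under per-node budgets:

(a) One detector satisfies $L_\sigma(f)\le\bar\lambda/\gamma(\sigma)$ for every $\sigma$ with $\gamma(\sigma)>0$.

(b) For every such $\sigma$, in expectation over the validation nodes,

$$\mathbb E\,L_\sigma(\hat s)\le\frac{2\bar\lambda}{\gamma(\sigma)}+\frac1{n+1}.$$

Putting all the weight on one plan in (a) recovers planning at the lower corner of a cost box. Part (b) needs no benign validation nodes and no attack on the combined score. Its proof does not use finiteness of the instance, and the attacker may see the validation set.

For one price vector, suppose the plans have increasing budgets $B_i$ and errors $\lambda_1\le\dots\le\lambda_J\le L_0$. Given $\psi$ with $I_1(\psi)\le1$, take

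$$y_i=\psi(\lambda_1)\left(\frac1{\psi(\lambda_i)}-\frac1{\psi(\lambda_{i+1})}\right),$$

reading $1/\psi(\lambda_{J+1})$ as $0$. Summation by parts gives $\bar\lambda\le\psi(\lambda_1)$, and every budget $B\le B_i$ has coverage at least $\psi(\lambda_1)/\psi(\lambda_i)$. At such budgets the two bounds are therefore at most $\psi(\lambda_i)$ and $2\psi(\lambda_i)+1/(n+1)$.

## 5 A Worked Example

We run no experiments. To indicate scale, we treat three reported test values as population values. For boosted trees on YelpChi, Dongmo and Fokam Ninyim (2026) report AUC $0.935$ without the graph, $0.960$ with it, and $0.200$ with it under cheap identities and budget $20$.

Take $L_0=0.065$, $a=0.040$, and $\delta=0.02$. Proposition 1 gives a detector with clean AUC above $0.943$ and AUC at least $0.915$ under every target-side attack. Choosing at random between the two trained models, with the same clean gain, gives AUC at most $0.690$ under the reported attack.

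## 6 Related Work

**Unknown manipulation costs.** The threat model, the trust trap, and the empirical study of cost information are due to Dongmo and Fokam Ninyim (2026). In strategic classification (Hardt et al., 2016), Rosenfeld and Rosenfeld (2024) show that a slightly wrong cost can ruin a linear classifier, and they minimize worst-case risk over a set of costs. Corollary 2(a) is in the spirit of their negative result. Theorem 1 instead compares one detector with the optimum at each cost.

**Several threat levels.** Tramèr and Boneh (2019) study conflicts between threat models. Hou and Liu (2026) train one network across a continuum of budgets; their evidence is empirical, and their best variant is given the test budget. Accuracy–robustness trade-offs are known for particular distributions and smoothness classes (Tsipras et al., 2019; Dobriban et al., 2023; Zhang et al., 2026). Hou et al. (2022) optimize adversarial AUC at a fixed budget. We know of no earlier distribution-free characterization of the errors attainable across budgets.

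**Robust testing and ranking.** Lemma 2(a) is a finite case of the least favorable distributions of Huber and Strassen (1973). Saha and Ramdas (2026) adapt to the realized alternative asymptotically, using a sequence of observations, whereas our detector sees each node once. Formula (2) is the classical Bayes ranking risk (Clémençon et al., 2008). The factor two in Proposition 2(a) and Theorem 3(b) is the one familiar from averaging $p$-values (Rüschendorf, 1982; Meng, 1994; Wang, 2020).

**Hedging an unknown scale.** Logarithmic ratios and integral conditions of a similar form occur in one-way trading (El-Yaniv et al., 2001), pricing without priors (Bergemann and Schlag, 2008), and insurance against loss of evidence (Dawid et al., 2011). Lemma 1 and the matching instances show that adversarial ranking error obeys such a condition exactly. Lemma 3 uses transfers of the kind found in Hardy, Littlewood, and Pólya (1934).

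## 7 Conclusion and Limitations

One integral determines what a defender can promise without knowing the attack budget. With known relative prices, hedging always has smaller minimax regret than abstention. Against individuals, the advantage shrinks with the number of candidate price vectors and vanishes for a continuum.

**Limitations.** The model is target-side, so it omits the effect of one node's edits on other nodes' scores. The optimal detectors use the population laws, and we claim no efficient algorithm for them; the explicit rank sum loses a factor of two. The lower bounds are worst cases over distributions, and a particular graph may allow better hedging. Theorem 1(b) excludes guarantees that reach $1/2$. For gangs and a prescribed list of several price vectors, we prove only sufficiency.

## Impact Statement

These results help defenders limit the harm of wrong cost assumptions. The lower bounds use artificial instances and give no attack on a deployed system.

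## Appendix A. Proofs

**Ranking identities.** Only the weak order induced by a score matters, so detectors form a finite-dimensional simplex. The error is nonnegative and linear in each of $f,\mu,\nu$. Also $\operatorname{err}(f;\mu,\mu)=|\mu|^2/2$, where $|\mu|$ is the total mass. Grouping the pair $(z,z')$ with $(z',z)$ gives

$$\operatorname{err}^\star(\mu,\nu):=\min_f\operatorname{err}(f;\mu,\nu)=\frac12\sum_{z,z'}\min\{\mu(z)\nu(z'),\ \mu(z')\nu(z)\}.\tag{2}$$

The minimum is attained by the score $\nu/\mu$, taken to be $+\infty$ where $\mu=0$. If $\mu=g\nu$ on the support of $\nu$, then

$$\operatorname{err}^\star(\mu,\nu)=\frac12\sum_{z,z'}\nu(z)\nu(z')\min\{g(z),g(z')\}=\frac12\int_0^\infty\nu(g>t)^2\,dt.\tag{3}$$

Finally, $\operatorname{err}^\star(P,\nu)\le L^\star_\sigma$ for every $\nu\in\mathcal A_\sigma$.

**Menus.** A *menu system* is a finite probability space in which each point carries a nonempty set of views, its menu. Its *attacks* are the laws obtained by drawing a point and choosing a view from its menu, possibly at random. A per-node scenario is a menu system.

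**Lemma 2 (Menus).** Let $\mathcal M$ be the set of attacks of a menu system. There are a score $s$ and an attack $\nu^\circ\in\mathcal M$ such that:

(a) $\max_{\nu\in\mathcal M}\operatorname{err}(s;P,\nu)=\operatorname{err}^\star(P,\nu^\circ)$.

(b) If $\nu_j\in\mathcal M$ and $\sum_j\mu_j\le P$, then $\sum_j\operatorname{err}^\star(\mu_j,\nu_j)\le\operatorname{err}^\star(P,\nu^\circ)$.

**Proof of Lemma 2.** Take a choice rule whose law $\nu^\circ$ maximizes $\sum_z\sqrt{P(z)\nu(z)}$ over $\mathcal M$, and let $s=\nu^\circ/P$. The derivative of the $z$-th term at $\nu^\circ$ is $1/(2\sqrt{s(z)})\in[0,\infty]$. Suppose a menu sent positive mass to $z$ and contained a view $z'$ with $s(z')<s(z)$. Moving a little of that mass to $z'$ would increase the sum. Hence the rule always chooses a view of lowest score.

It follows that $\nu^\circ$ maximizes $\operatorname{err}(s;\mu,\cdot)$ over $\mathcal M$ for *every* $\mu$. Taking $\mu=P$ gives (a), since $s$ attains (2). For (b),

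$$\sum_j\operatorname{err}^\star(\mu_j,\nu_j)\le\sum_j\operatorname{err}(s;\mu_j,\nu_j)\le\sum_j\operatorname{err}(s;\mu_j,\nu^\circ)\le\operatorname{err}(s;P,\nu^\circ).\qquad\square$$

**Gangs.** Fix a price vector. Call policies $\pi_1,\dots,\pi_n$ *ordered* if, for every type, the distribution of the amount spent under $\pi_j$ is stochastically nondecreasing in $j$.

**Lemma 3 (Ordering a gang's spending).** Let $B_1\le\dots\le B_n$ and $\alpha_j>0$, and let $\pi_j$ have mean cost at most $B_j$. There are ordered policies $\pi_j'$, of mean cost at most $B_j$, with $\sum_j\alpha_j\pi'_j=\sum_j\alpha_j\pi_j$.

**Proof of Lemma 3.** Consider the ordered families with the required weighted sum whose mean costs $C_j$ satisfy

$$D_k:=\sum_{j\le k}\alpha_j(C_j-B_j)\le0\qquad\text{for all }k.$$

This set is compact. To see that it is nonempty, fix a type and sort the measure $\sum_j\alpha_j\pi_j$ by cost. Cut it into consecutive pieces of masses $\alpha_1,\dots,\alpha_n$ and normalize them. Doing this for every type gives an ordered family. The first $k$ pieces cost no more than $\sum_{j\le k}\alpha_j\pi_j$, which is another submeasure of the same mass. Hence $D_k\le0$.

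Choose a member $(\pi'_j)$ that maximizes $\sum_kD_k$, and suppose $k$ is the least index with $C_k>B_k$. Then $k\ge2$, $D_{k-1}<D_k\le0$, and $C_{k-1}\le B_{k-1}\le B_k<C_k$. With $\Delta=\pi'_k-\pi'_{k-1}$, replace these two policies by

$$\pi'_{k-1}+\frac{\eta}{\alpha_{k-1}}\Delta\qquad\text{and}\qquad\pi'_k-\frac{\eta}{\alpha_k}\Delta .$$

For small $\eta>0$ the new policies lie, in the same order, on the segment between the old ones. So the family stays ordered, and its weighted sum is unchanged. The value $D_{k-1}$ rises by $\eta(C_k-C_{k-1})>0$ and stays negative, and no other $D_i$ changes. This contradicts maximality. $\square$

**Proof of Lemma 1.** By the minimax theorem, $V=\operatorname{err}^\star(P,\nu)$ for some $\nu=\sum_j\alpha_j\nu_j$ with $\nu_j\in\mathcal A_{\sigma_j}$. For gangs, apply Lemma 3 separately for each price vector. This leaves $\nu$ unchanged and makes the policies $\pi_j$ that produce the $\nu_j$ ordered within each price vector.

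Let $g=P/\nu$ on the support of $\nu$, and $g=0$ elsewhere. Put

$$G_j(t)=\nu_j(g>t),\qquad\mu_j=\alpha_j\,g\,\nu_j .$$

Then $\sum_j\mu_j\le P$ and $\int\bar G=\sum_zg(z)\nu(z)\le1$. Identity (3) gives $V=\frac12\int\bar G^2$, which proves (a). It also gives $\ell_j=\operatorname{err}^\star(\mu_j,\nu_j)$.

(b) Let $s_0$ be the best graph-free score and $\nu_{\rm cl}$ the clean law of fraudulent views. Attacks do not change $s_0$, so $\ell_j\le\operatorname{err}(s_0;\mu_j,\nu_{\rm cl})$. Sum over $j$.

(d) The set $\mathcal A_\tau$ is the attack set of a menu system, and it contains $\nu_j$ whenever $\tau$ covers $\sigma_j$. Apply Lemma 2(b).

(c) For per-node budgets this follows from (d). For gangs, define a menu system as follows. Draw a type, and then draw an allowance distributed as that type's spending under $\pi_k$. Offer the views of all actions that cost at most the allowance. Every attack of this system lies in $\mathcal A_{\sigma_k}$, because the mean allowance is at most $B_k$. If $c_j=c_k$ and $B_j\le B_k$, stochastic ordering lets us couple the action of $\pi_j$ with the allowance so that its cost never exceeds it. So $\nu_j$ is an attack of the system, and Lemma 2(b) applies. $\square$

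**From averages to all scenarios.** We use the following principle repeatedly.

> (∗) Let a target $\psi_\sigma$ be given for each scenario in a family. If $V\le\sum_j\alpha_j\psi_{\sigma_j}$ for every finite subfamily and all weights $\alpha$, then one detector has $L_\sigma(f)\le\psi_\sigma$ throughout the family.

Each $L_\sigma$ is convex and continuous on the simplex of detectors. For a finite subfamily, the minimax theorem gives

$$\min_f\max_j\big(L_{\sigma_j}(f)-\psi_{\sigma_j}\big)=\max_\alpha\Big(V-\sum_j\alpha_j\psi_{\sigma_j}\Big)\le0,$$

where scenarios of weight zero are dropped. The closed sets $\{f:L_\sigma(f)\le\psi_\sigma\}$ thus have the finite intersection property, and compactness gives (∗).

**Hard instances.** Take finitely many classes $j$, with weights $h_j>0$ summing to one, numbers $m_j\in(0,1]$, and distinct edit vectors $\theta_j$.

A view is a pair $(x,\theta)$. Here $x$ is the node's own feature, and $\theta$ stands for the neighborhood obtained by applying $\theta$ to a fixed reference neighborhood. The reference has enough accomplices on each relation, and they look different from injected neighbors, so distinct edit vectors give distinct views. If only injections on one relation are used, $\theta$ can simply be the degree.

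- A fraudulent node has $x$ uniform on $[0,1]$ and starts at $\theta=0$. It may apply any edit vector in a box that contains $0$ and all the $\theta_j$.
- A benign node belongs to class $j$ with probability $h_j$. Its law $P_j$ then has $x$ uniform on $[0,m_j]$ and $\theta=\theta_j$.

To make the instance finite, record only the cell of $x$ in the partition of $[0,1]$ at the points $m_j$. Within each cell all laws are uniform and ties count one half, so the following calculations are unaffected.

**(H1)** *The graph-free error is $\sum_jh_jm_j/2$.* This is the error of the score $x$. That score is optimal because the benign density of $x$ is nonincreasing and the fraudulent density is constant.

**(H2)** *If $\theta_j$ costs at most the budget in $\sigma_j$ for each $j$, then every detector satisfies*

$$\sum_j\frac{h_j}{m_j}L_{\sigma_j}(f)\ge\frac12 .$$

If every fraudulent node plays $\theta_j$, the resulting law dominates $m_jP_j$. Hence $L_{\sigma_j}(f)\ge m_j\operatorname{err}(f;P,P_j)$, and the sum is at least $\operatorname{err}(f;P,P)=\frac12$.

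**(H3)** *Let $S$ be a set of classes. If no policy affordable in $\sigma$ puts mass above $\eta$ on $\{\theta_j:j\notin S\}$, then $L^\star_\sigma\le\sum_{j\in S}h_jm_j/2+\eta$.* Use the score $x$ on $\theta_j$ for $j\in S$, the score $-1$ on $\theta_j$ for $j\notin S$, and the score $2$ elsewhere. A fraudulent node that does not reach $-1$ can be outranked or tied only by benign nodes from $S$, and only through $x$.

**Chains of classes.** Index the classes by $(i,k)$, with $1\le i\le K$ and $1\le k\le n$, and fix $\eta>0$. Let $\sigma_{ik}$ have prices $c^i$ and budget $B_{ik}=(c^i)^\top\theta_{ik}$, so that (H2) applies. We choose the edit vectors so that (H3) gives

$$L^\star_{\sigma_{ik}}\le\sum_{k'\le k}\frac{h_{ik'}m_{ik'}}2+\eta.\tag{4}$$

*Per-node budgets.* Rescale each $c^i$ so that its $2R$ coordinates have product one. This is harmless because all budgets are allowed. Set $\theta_{ik}=\lceil N/c^i\rceil+k\mathbf 1$, coordinatewise. Then $B_{ik}=2RN+O(1)$ as $N\to\infty$. For $i'\ne i$, the vector $\theta_{i'k'}$ costs at least $N\sum_lc^i_l/c^{i'}_l$ at prices $c^i$. This sum exceeds $2R$ by the strict AM–GM inequality. So for large $N$, the classes affordable in $\sigma_{ik}$ are exactly $(i,k')$ with $k'\le k$.

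*Gangs.* Let $\theta_{ik}$ consist of $N^k$ injections on relation $i$. Let $c^i$ charge $1$ for such an injection and $N^n$ for every other edit. Each class outside $\{(i,k'):k'\le k\}$ costs at least $NB_{ik}$. By Markov's inequality, a gang puts mass at most $1/N$ on these classes, and we take $N\ge\max(2,1/\eta)$. When $K=1$ only one coordinate of the price matters, so every price vector works after rescaling.

**Proof of Theorem 1.** (a) Apply Lemma 1 to any finite weighted family of scenarios, and put $\psi_j=\psi(L^\star_{\sigma_j})$. Fix one price vector, order its scenarios by budget, and let $\Lambda_k$ be the partial sums of their $\ell_j$. Lemma 1(c) gives $\Lambda_k\le L^\star_{\sigma_k}$, so

$$\frac{\ell_k}{\psi_k}\le\int_{\Lambda_{k-1}}^{\Lambda_k}\frac{d\varepsilon}{\psi(\varepsilon)}.$$

Let $t_i$ be the sum of the $\ell_j$ belonging to $c^i$, and let $F(t)=\int_0^t1/\psi$. The function $F$ is increasing and concave, and $\sum_it_i\le L_0$ by Lemma 1(b). Therefore

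$$\sum_j\frac{\ell_j}{\psi_j}\le\sum_{i=1}^KF(t_i)\le KF(L_0/K)\le1 .$$

Now use (1) and (∗).

(b) By continuity, choose $\beta<L_0/K$ with

$$1<KF(\beta)<\frac1{2\psi(L_0/K)}.$$

Put $\eta=\beta/n$, $\psi_k=\psi((k+1)\eta)$, and $Y=K\sum_{k=1}^n\eta/\psi_k$. For large $n$ we have $(n+1)\eta\le L_0/K$. Since $Y\to KF(\beta)$, we also have $1<Y<1/(2\psi(L_0/K))$ for large $n$.

Use the chains above with

$$h_{ik}=\frac{\eta}{Y\psi_k},\qquad m_{ik}=2Y\psi_k .$$

The weights sum to one, $m_{ik}\le1$, and $h_{ik}m_{ik}/2=\eta$. By (H1), the graph-free error is $K\beta<L_0$. By (4), $L^\star_{\sigma_{ik}}\le(k+1)\eta$. A detector meeting the guarantee would thus have $L_{\sigma_{ik}}(f)\le\psi_k$. Then (H2) would give

$$\frac12\le\sum_{i,k}\frac{h_{ik}\psi_k}{m_{ik}}=\frac1{2Y}<\frac12,$$

a contradiction. $\square$

**Proof of Corollary 1.** (a) For $\psi(\varepsilon)=\varepsilon+r$, we have $I_K(\psi)=K\ln(1+L_0/(Kr))$, which equals one at $r=r_K$. For $0<r<r_K$ it exceeds one, and

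$$\psi(L_0/K)<\frac{L_0}{K(1-e^{-1/K})}\le\frac{eL_0}{e-1}\le\frac12 .$$

So Theorem 1(b) applies.

(b) Direct integration shows that the stated $C$ is the value at which $I_K(\psi)=1$. For any smaller value, both hypotheses of Theorem 1(b) hold. $\square$

**Proof of Corollary 2.** (a) Suppose $\psi(\varepsilon)<L_0$ for some $\varepsilon>0$. Take $K\ge L_0/\varepsilon$ pairwise non-proportional vectors from $\mathcal C$. Then $I_K(\psi)\ge L_0/\psi(\varepsilon)>1$ and $\psi(L_0/K)<\frac12$, so Theorem 1(b) applies.

(b) Take a policy affordable at $(B,\underline c)$, play it with probability $1/\rho$, and otherwise make no edit. The result is affordable at $(B,c)$. Since the error is linear and nonnegative, $L^\star_{(B,\underline c)}\le\rho L^\star_{(B,c)}$.

The guarantee $\tilde\psi(\varepsilon)=\psi(\varepsilon/\rho)$ has $I_1(\tilde\psi)=I_\rho(\psi)\le1$. Theorem 1(a) at prices $\underline c$ gives a detector with

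$$L_{(B,c)}(f)\le L_{(B,\underline c)}(f)\le\psi\big(L^\star_{(B,\underline c)}/\rho\big)\le\psi\big(L^\star_{(B,c)}\big).\qquad\square$$

**Proof of Theorem 2.** Fix $\kappa\in[0,1]$, and write $\xi=\xi(\kappa)$ and $u=1/(e^{\kappa+\xi}-\kappa)$.

*Step 1: an inequality.* We claim that every measurable $G:[0,1]\to[0,1]$ satisfies

$$\Big(\int_0^1G\Big)^2-\int_0^1(p+\kappa u)\,G(p)^2\,dp\ \le\ 2u\xi\int_0^1G,\tag{5}$$

with equality for $G^\kappa(p)=\min\{1,\ u/(p+\kappa u)\}$.

Substitute $q=\kappa+p/u$, which ranges over $[\kappa,e^{\kappa+\xi}]$, and put $N=\int G\,dq$. The claim becomes $\int qG^2\,dq\ge N^2-2\xi N$. For $t\ge0$, define

$$\Phi(t)=\int_\kappa^{e^{\kappa+\xi}}\max_{0\le g\le1}\big(2tg-qg^2\big)\,dq .$$

The maximizer is $g=\min(1,t/q)$, so $\Phi'(t)=2\int\min(1,t/q)\,dq$ is concave. Direct integration gives

$$\Phi(0)=0,\qquad\Phi'(1)=2(1+\xi),\qquad\Phi(1)=1+\xi+\tfrac12(1-\kappa)^2=(1+\xi)^2 .$$

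Thus $A(t)=(t+\xi)^2-\Phi(t)$ has a convex derivative, and $A(1)=A'(1)=0$. It follows that $\chi(t)=A'(t)/(t-1)$ is nondecreasing for $t\ne1$, and hence so is

$$\frac{A(t)}{(t-1)^2}=\int_0^1v\,\chi\big(1+v(t-1)\big)\,dv .$$

At $t=0$ this ratio equals $\xi^2\ge0$. Therefore $\Phi(t)\le(t+\xi)^2$ for all $t\ge0$.

If $N<\xi$, then $N^2-2\xi N\le0$ and the claim is immediate. Otherwise take $t=N-\xi$ to obtain

$$\int qG^2\,dq\ge2tN-\Phi(t)\ge N^2-2\xi N .$$

For $G=\min(1,1/q)$ we have $N=1+\xi$ and $t=1$, and both inequalities are equalities. This proves (5).

*Step 2: the upper bound.* Apply Lemma 1 with the budgets in increasing order, and let $T_j=\sum_{i\ge j}\alpha_i$. By Lemma 1(c),

$$\sum_jT_j\ell_j\le\sum_j\alpha_jL^\star_{\sigma_j}.$$

For fixed $t$, apply (5) to the function equal to $G_j(t)$ on $(T_{j+1},T_j]$, where $T_{n+1}=0$. Since $p\le T_j$ on that interval,

$$\bar G(t)^2\le\sum_j\alpha_j(T_j+\kappa u)\,G_j(t)^2+2u\xi\,\bar G(t).$$

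Integrate over $t$, divide by two, and use Lemma 1(a) and (b):

$$V\le\sum_j\alpha_jL^\star_{\sigma_j}+u(\kappa L_0+\xi).$$

By (∗), regret $u(\kappa L_0+\xi)$ is attainable for every $\kappa$.

*Step 3: the lower bound.* Fix $\lambda\in(0,1)$ and use one chain of $n$ classes, with

$$p_j=\frac{n+1-j}n,\qquad m_j=\lambda G^\kappa(p_j),\qquad M=\frac1n\sum_jm_j,\qquad h_j=\frac{m_j}{nM}.$$

By (H2) and (4), every detector satisfies

$$\frac1n\sum_j\big(L_{\sigma_j}(f)-L^\star_{\sigma_j}\big)\ge\frac1{2M}\Big(M^2-\frac1n\sum_jp_jm_j^2\Big)-\eta .$$

Let $n\to\infty$ and $\eta\to0$. By (H1), the graph-free error tends to $\lambda b(\kappa)$, where

$$b(\kappa)=\frac{\int(G^\kappa)^2}{2\int G^\kappa}=\frac{2-\kappa-e^{-\kappa-\xi}}{2(1+\xi)} .$$

By the equality case of (5), the lower bound on the regret tends to $\lambda u(\kappa b(\kappa)+\xi)$. No smaller regret is therefore attainable whenever $\lambda b(\kappa)<L_0$.

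The function $b$ is continuous, with $b(1)=\frac{e-1}{2e}$ and $b(0)=0.4782\ldots$. There are three cases.

- If $L_0\le b(1)$, take $\kappa=1$, so that $\xi=0$, and let $\lambda\uparrow L_0/b(1)$.
- If $b(1)<L_0<b(0)$, take $\kappa$ with $b(\kappa)=L_0$, and let $\lambda\uparrow1$.
- If $L_0\ge b(0)$, take $\kappa=0$, so that $\xi=(\sqrt3-1)/2$, and let $\lambda\uparrow1$.

In each case the lower bound tends to $u(\kappa L_0+\xi)$, the upper bound for the same $\kappa$. That $\kappa$ therefore attains the minimum in the theorem. $\square$

**Proof of Proposition 1.** Fix any prices and use per-node budgets. Let $\sigma_1$ have budget $0$, and let $\sigma_2$ have a budget that makes every action affordable. The two claimed bounds are

$$\psi_1=\frac{a(L_0+\delta)}{a+\delta}\quad\le\quad\psi_2=L_0+\delta .$$

Lemma 1 gives $\ell_1\le a$ and $\ell_1+\ell_2\le L_0$. Hence

$$\frac{\ell_1}{\psi_1}+\frac{\ell_2}{\psi_2}\le\frac a{\psi_1}+\frac{L_0-a}{\psi_2}=1,$$

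and (1) and (∗) give the detector.

For sharpness, take two classes, with $\theta_1=0$ and $\theta_2$ a single injection. Set $m_j=2\psi_j$, $h_1=a/\psi_1$, and $h_2=(L_0-a)/\psi_2$. The graph-free error is $L_0$ by (H1), and the best clean error is $h_1m_1/2=a$ by (3). Property (H2) reads $\sum_jh_jL_{\sigma_j}(f)/\psi_j\ge1$. So $L_{\sigma_2}(f)\le\psi_2$ forces $L_{\sigma_1}(f)\ge\psi_1$. $\square$

**Proof of Proposition 2.** (a) Let $v(z)$ be the error of $f$ against $P$ when all fraudulent mass is at $z$, and let $S=\{v\le t\}$. Then

$$tP(S)\ge\operatorname{err}(f;P,P|_S)\ge\operatorname{err}(f;P|_S,P|_S)=P(S)^2/2,$$

so $P(v\le t)\le2t$. At a fraudulent view $z$, the score $-v$ therefore has error at most $P(v\le v(z))\le2v(z)$. Average over any attack.

(b) Fix finitely many scenarios with weights $\alpha$. Drawing a scenario and then a type defines a menu system, whose attacks are the laws $\sum_j\alpha_j\nu_j$ with $\nu_j\in\mathcal A_{\sigma_j}$. Lemma 2(a) gives a score $s$ with

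$$\sum_j\alpha_jL_{\sigma_j}(s)=\operatorname{err}^\star(P,\nu^\circ)\le\sum_j\alpha_jL_{\sigma_j}(f).$$

Now repeat the proof of (∗) for the linear functions $f'\mapsto\mathbb E_{s\sim f'}L_\sigma(s)$, with targets $L_\sigma(f)$. $\square$

**Proof of Theorem 3.** (a) For a finite weighted family of covered scenarios, Lemma 1(d) gives

$$\sum_j\ell_j\,\gamma(\sigma_j)=\sum_iy_i\sum_{j:\,\tau_i\text{ covers }\sigma_j}\ell_j\le\sum_iy_iL^\star_{\tau_i}\le\bar\lambda .$$

Inequality (1) with $\psi_j=1/\gamma(\sigma_j)$ yields $V\le\sum_j\alpha_j\bar\lambda/\gamma(\sigma_j)$. Apply (∗).

(b) Write $\gamma=\gamma(\sigma)$. Let $\omega_0$ be a fraudulent test node and $Z$ a benign view, independent of each other and of the validation nodes. For $0\le k\le n$, define

$$W_k=\sum_{i:\,\tau_i\text{ covers }\sigma}y_i\sum_{l=0}^nH\big(\underline s_i(\omega_k)-\underline s_i(\omega_l)\big),\qquad T=\sum_iy_i\sum_{l=0}^nH\big(s_i(Z)-\underline s_i(\omega_l)\big).$$

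Since $H(t)+H(-t)=1$, every index set $S$ has $\sum_{k\in S}W_k\ge\gamma|S|^2/2$. Hence, for each $t\ge0$, at most $2t/\gamma$ indices have $W_k\le t$.

Every view $z$ that $\omega_0$ can reach in $\sigma$ satisfies $\hat s(z)\ge W_0-\gamma/2$, and $\hat s(Z)\le T$. An error or a tie therefore requires $W_0\le T+\gamma/2$. The variable $T$ is symmetric in $\omega_0,\dots,\omega_n$ and has mean $(n+1)\bar\lambda$. By exchangeability,

$$\Pr\big(W_0\le T+\gamma/2\big)\le\frac{\mathbb E\,[\,2T/\gamma+1\,]}{n+1}=\frac{2\bar\lambda}{\gamma}+\frac1{n+1}.\qquad\square$$
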